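# OPTIMAL DEGREE BOUNDS FOR SUMS OF POWERS OF TENSOR POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a form of even degree $s\ge2$ in $m\ge2$ variables whose values on the unit sphere lie in the interior of the dual of the cone of positive semidefinite tensors of even order $t$ and dimension $n$. Suppose that its condition number is at most $\sigma$. We prove that $\|x\|^{D-s}K(x)$ is a sum of $t$-th powers of vector polynomials for every multiple $D$ of $t$ with $D\ge10s\sqrt{m(m+t)\sigma}$. The earlier bound has order $ms^2\sigma$. For $t\ge4$ and $\sigma\ge2$, the new bound is optimal up to an absolute constant, simultaneously in $m,s,t$ and $\sigma$, among bounds that do not involve $n$. This remains true if an arbitrary nonzero polynomial multiplier may be chosen for each $K$. The proof realizes the cone over any polytope as a linear retract of a polyhedral face of the dual cone. For $t\ge 4$ and each prescribed $n$, including $n=1$, we also show that the multiplier $\|x\|^{D-s}$ requires $D\ge s\sqrt{t(\sigma-1)}/64$ in the worst case.

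**Keywords.** Bi-form optimization; Degree bounds; Positivstellensatz; Sums of powers; Tensor polynomials.

**2020 Mathematics Subject Classification.** 14P10, 15A69, 41A17, 90C23.

## 1. Introduction

Certificates of positivity are a basic tool of polynomial optimization, and their cost is governed by their degree. Consider the bi-form optimization problem

$$\min\ Bx^s\cdot y^t\quad\text{s.t.}\quad \|x\|_s=1,\ \ \|y\|_t=1,$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$, and $s,t\ge2$ are even. A number $\lambda$ is a lower bound for this problem exactly when the tensor polynomial $K(x)=Bx^s-\lambda\|x\|_s^sI_t$ is positive semidefinite for all $x$, where $I_t$ is the diagonal unit tensor. This property is certified by an identity

$$\|x\|^{D-s}K(x)=\sum_i h_i(x)^t,\qquad h_i\in\mathbb R[x]^n. \tag{1.1}$$

Here $\|\cdot\|$ is the Euclidean norm and $v^t$ is the $t$-th tensor power of a vector $v$. We study how large $D$ has to be in (1.1).

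Hu [7, Theorem 3.9] proved that (1.1) is solvable for a tensor form $K$ whose values on the sphere are interior to the dual $\mathscr P^*$ of the cone of positive semidefinite tensors. Apart from rounding to a multiple of $t$, the degree obtained there has order $ms^2\sigma(K)$, where $\sigma(K)$ is the condition number (2.1). The following cases have been studied separately.

- When $n=1$, Reznick [14] gave a bound of the same order, which makes effective a case of Becker's theory of sums of higher powers [1]. Müller-Hermes, Nechita and Reeb [11] refined the constants. Prestel [12] showed that, for higher powers, the degrees of the denominators cannot be bounded independently of the coefficients.
- When $t=2$, (1.1) is a matrix sum of squares, as used for bi-quadratic optimization in [10]. Fang and Fawzi [6] lowered the degree to $C_s\,m\sqrt{\sigma(K)}$ for $s\le2m$.
- When $t=2$ and $n=1$, Blomenhofer et al. [3] recently announced, with formal verification, a fourth-order convergence rate on the sphere. This corresponds to a degree of order $\sigma(K)^{1/4}$ for fixed $m$ and $s$.

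The results of [3, 6] produce squares and not higher powers. For $t\ge4$, we know of no earlier bound that is sublinear in $\sigma(K)$, and of no matching lower bound. Put

$$\Omega:=s\sqrt{m(m+t)\sigma}.$$

For $m\ge2$, and for $K$ with values interior to $\mathscr P^*$ and $\sigma(K)\le\sigma$, our results are the following.

- For every even $t\geq 2$, (1.1) is solvable for every multiple $D$ of $t$ with $D\ge10\,\Omega$ (Theorem 3.3).
- For $t\ge4$ and $\sigma\ge2$, there is such a $K$, with $n$ large, for which $G(x)K(x)$ is not a sum of $t$-th powers for any nonzero polynomial $G$ with $\deg G+s<\Omega/750$ (Theorem 4.6).
- For $t\ge4$, $\sigma>1$ and every $n\ge1$, there is such a $K$ for which (1.1) forces $D\ge s\sqrt{t(\sigma-1)}/64$ (Theorem 4.8). So the exponent $1/4$ of [3] has no analogue for higher powers.

The upper bound follows the scheme of Reznick [14] and Fang and Fawzi [6], in which a positive kernel operator is inverted. Our kernel is the classical generalized Jackson kernel. Jackson kernels were used for sums of squares in [9], and Wu [15] combines one with Bernstein's inequality on great circles. What we add is a kernel that is a $t$-th power, with explicit control in $m$ and $t$.

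The main new ingredient is in the lower bound. For $t\ge4$, we construct tensor forms all of whose representations come from a positive kernel, so that an uncertainty inequality applies. The construction hides a permutation in a product of random permutations, an idea that we borrow from cryptography [8]. It is similar in spirit to the universality theorem of [2].

Section 2 fixes notation and collects elementary estimates. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 lists what remains open.

## 2. Preliminaries

Throughout, $m\ge2$ and $n\ge1$ are integers, $s,t\ge2$ are even integers, and $d:=m-1$. The unit sphere of $\mathbb R^m$ is $S$, its rotation invariant probability measure is $\mu$, and $\|\cdot\|_\infty$ is the maximum norm on $S$.

### 2.1. Tensor forms and sums of powers

Let $\mathscr S_{t,n}$ be the space of real symmetric tensors of order $t$ and dimension $n$. We identify $T\in\mathscr S_{t,n}$ with the form $v\mapsto\langle T,v^t\rangle$, and we write $E_t$ for the tensor of $\|v\|^t$. The nonnegative forms make up the cone $\mathscr P$. Its dual $\mathscr P^*$ consists of the finite sums $\sum_iv_i^t$; see [13].

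A *tensor form* of degree $s$ is a map $K:\mathbb R^m\to\mathscr S_{t,n}$ whose entries are forms of degree $s$. If $K(S)\subset\operatorname{int}\mathscr P^*$, its condition number is

$$\sigma(K):=\sup_{T\in\mathscr P\setminus\{0\}}\frac{\max_{x\in S}\langle K(x),T\rangle}{\min_{x\in S}\langle K(x),T\rangle}. \tag{2.1}$$

This is the quantity in [7, Theorem 3.9], where we read the denominator as a minimum, in accordance with [7, Theorem 3.7].

**Definition 2.1.** Let $\sigma\ge1$. A tensor form $K$ is *$\sigma$-conditioned* if $K(a)\in\mathscr P^*$ and $\sigma K(a)-K(b)\in\mathscr P^*$ for all $a,b\in S$. A tensor polynomial is a *sum of powers* (*s.o.p.*) if it is a finite sum $\sum_ih_i(x)^t$ with $h_i\in\mathbb R[x]^n$.

When $K(S)\subset\operatorname{int}\mathscr P^*$, being $\sigma$-conditioned is equivalent to $\sigma(K)\le\sigma$.

**Lemma 2.2.**

(i) *The homogeneous component of highest degree of a nonzero s.o.p. is s.o.p. If $\sum_ih_i^t$ is a nonzero tensor form of degree $D$, then $t\mid D$ and the $h_i$ are homogeneous of degree $D/t$.*

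(ii) *The s.o.p. tensor forms of degree $D$ make up a closed convex cone.*

(iii) *If a tensor form $K$ is s.o.p., then so is $\|x\|^tK$.*

*Proof.* We have $\langle E_t,\sum_ih_i^t\rangle=\sum_i\|h_i\|^t$. Hence neither the terms of highest degree nor those of lowest degree can cancel, which gives (i).

For (ii), we may assume $t\mid D$. The cone is generated by the compact set of all $h^t$ with $h$ homogeneous of degree $D/t$ and $\int\|h\|^td\mu=1$. The linear functional $K\mapsto\int\langle E_t,K\rangle d\mu$ equals $1$ on this set. So the cone has a compact base, and it is closed.

Finally, $\|x\|^t$ is a positive multiple of $\int\langle x,y\rangle^td\mu(y)$, so (iii) follows from (ii). □

### 2.2. Spherical caps and the Fejér polynomial

For $x,y\in S$, let $\alpha(x,y):=\sqrt{1-\langle x,y\rangle^2}$. For $\rho\ge0$, let $F(\rho):=\mu\{x:\alpha(x,y)\le\rho\}$, which does not depend on $y$.

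**Lemma 2.3.** *We have $F(\rho)\le\rho^d$ for all $\rho\ge0$. If $0<\rho\le\rho'\le1$, then $F(\rho)\ge\rho^d/m$ and $F(\rho)\le(\rho/\rho')^dF(\rho')$.*

*Proof.* Let $c_d:=\int_0^{\pi/2}\sin^{d-1}\theta\,d\theta$. For $0<\rho\le1$, polar coordinates give

$$\frac{F(\rho)}{\rho^d}=\frac1{c_d}\int_0^1\frac{v^{d-1}}{\sqrt{1-\rho^2v^2}}\,dv.$$

The right side is nondecreasing in $\rho$, from $1/(dc_d)$ at $\rho=0$ to $1$ at $\rho=1$. Moreover $dc_d\le m$, because $c_1=\pi/2$ and $c_d\le1$ for $d\ge2$. □

For an integer $l\ge2$, let $U_{l-1}$ be the Chebyshev polynomial of the second kind, and put

$$g_l:=(U_{l-1}/l)^2,\qquad\lambda_l:=(l^2-1)/3\ge l^2/4 .$$

Thus $g_l$ is an even polynomial of degree $2l-2$, and $g_l(\cos\theta)=\sin^2(l\theta)/(l\sin\theta)^2$.

**Lemma 2.4.** *For all real $\theta$,*

$$1-\lambda_l\sin^2\theta\le g_l(\cos\theta)\le\frac1{1+\lambda_l\sin^2\theta}.$$

*Proof.* We have $g_l(\cos\theta)=l^{-2}\sum_{j,k=1}^l\cos2(j-k)\theta$. Therefore

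$$1-g_l(\cos\theta)=\frac2{l^2}\sum_{j,k}\sin^2(j-k)\theta\le\frac{2\sin^2\theta}{l^2}\sum_{j,k}(j-k)^2=\lambda_l\sin^2\theta.$$

For the second inequality, we may assume $0<\theta\le\pi/2$. If $\theta\ge\pi/l$, then $\sin\theta\ge2/l$, so $l^2\sin^2\theta\ge1+\lambda_l\sin^2\theta$, which suffices. If $\theta<\pi/l$, we use the identity

$$l^2\csc^2(l\theta)-\csc^2\theta=\sum_{j=1}^{l-1}\csc^2(\theta+j\pi/l).$$

The right side is even and convex on $(-\pi/l,\pi/l)$. It is therefore at least its value at $0$, which is the limit $\lambda_l$ of the left side. Multiplying by $\sin^2\theta$ gives $1/g_l(\cos\theta)\ge1+\lambda_l\sin^2\theta$. □

We also use three classical facts [5, Chapter 4], [16, Chapter X].

- *Markov's inequality.* If $\deg P\le k$, then $\max_{[-1,1]}|P'|\le k^2\max_{[-1,1]}|P|$.
- *Riesz's formula.* If $p$ is a trigonometric polynomial of degree at most $r$ and $\theta_j:=(2j-1)\pi/(2r)$, then
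$$p'(\theta)=\sum_{j=1}^r\frac{(-1)^{j+1}\big(p(\theta+\theta_j)-p(\theta-\theta_j)\big)}{4r\sin^2(\theta_j/2)},\qquad\sum_{j=1}^r\frac{2}{4r\sin^2(\theta_j/2)}=r. \tag{2.2}$$
- *Bernstein's inequality.* For such $p$, $\max|p'|\le r\max|p|$.

## 3. A Positivstellensatz with a Square-Root Degree Bound

We first estimate the spread of the Jackson kernel, keeping track of the dimension.

**Lemma 3.1.** *Let $l\ge2$, $\kappa\ge4m$ and $x\in S$. Then*

$$\frac{\int\alpha(x,y)^2g_l(\langle x,y\rangle)^\kappa d\mu(y)}{\int g_l(\langle x,y\rangle)^\kappa d\mu(y)}\le\frac{2.6\,m}{\kappa\lambda_l}.$$

*Proof.* Write $g=g_l(\langle x,\cdot\rangle)$, $\alpha=\alpha(x,\cdot)$, $\lambda=\lambda_l\ge1$, $\beta=d/2$ and $I(\nu)=\int g^\nu d\mu$. Lemma 2.4 gives $\lambda\alpha^2g\le1-g$. Together with Hölder's inequality, this yields

$$\frac{\lambda\int\alpha^2g^\kappa d\mu}{I(\kappa)}\le\frac{I(\kappa-1)}{I(\kappa)}-1\le\Big(\frac{I(\kappa/2)}{I(\kappa)}\Big)^{2/\kappa}-1. \tag{3.1}$$

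For $v>0$, Lemma 2.4 also gives

$$\{\lambda\alpha^2<1-e^{-v}\}\subset\{g>e^{-v}\}\subset\{\lambda\alpha^2<e^v-1\}.$$

Since $1-e^{-v}\ge ve^{-v}$ and $e^v-1\le ve^v$, Lemma 2.3 shows that

$$m^{-1}(ve^{-v}/\lambda)^\beta\le\mu\{g>e^{-v}\}\le(ve^v/\lambda)^\beta.$$

Insert this into $I(\nu)=\nu\int_0^\infty e^{-\nu v}\mu\{g>e^{-v}\}\,dv$. For $\nu>\beta$, we obtain

$$\frac{\nu\,\Gamma(\beta+1)}{m\lambda^\beta(\nu+\beta)^{\beta+1}}\le I(\nu)\le\frac{\nu\,\Gamma(\beta+1)}{\lambda^\beta(\nu-\beta)^{\beta+1}}.$$

As $\kappa\ge8\beta$ and $m\le(3/2)^m$, it follows that

$$\frac{I(\kappa/2)}{I(\kappa)}\le\frac m2\Big(\frac{\kappa+\beta}{\kappa/2-\beta}\Big)^{\beta+1}\le\frac m2\,3^{(m+1)/2}\le\Big(\frac{3\sqrt3}2\Big)^m\le e^m.$$

So (3.1) is at most $e^{2m/\kappa}-1$. This is at most $2.6\,m/\kappa$, because $2m/\kappa\le1/2$. □

Let $V$ be the space of restrictions to $S$ of forms of degree $s$. It is the sum of the spaces of spherical harmonics of degrees $0,2,\dots,s$. Let $\omega$ be a nonnegative polynomial in one variable with $\int\omega(\langle x,y\rangle)d\mu(y)=1$ for $x\in S$, and define

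$$(\Phi f)(x):=\int\omega(\langle x,y\rangle)f(y)\,d\mu(y),\qquad\eta:=\frac{s^2}2\int\alpha(x,y)^2\omega(\langle x,y\rangle)\,d\mu(y).$$

The number $\eta$ does not depend on $x$. The operator $\Phi$ fixes constants, and it maps $V$ into $V$ by the Funk–Hecke formula [4, Chapter 1].

**Lemma 3.2.** *Let $\sigma\ge1$ and $\eta<1/\sigma$. Then $\Phi$ is invertible on $V$. If $f\in V$ is nonnegative and $\max f\le\sigma\min f$, then $\Phi^{-1}f\ge0$.*

*Proof.* Take any $f\in V$ and orthonormal vectors $x,u$. The function

$$\theta\mapsto\tfrac12\big[f(x\cos\theta+u\sin\theta)+f(x\cos\theta-u\sin\theta)\big]$$

is an even, $\pi$-periodic trigonometric polynomial of degree at most $s$. Hence it equals $P(\cos2\theta)$, where $\deg P\le s/2$ and $|P|\le\|f\|_\infty$ on $[-1,1]$. By Markov's inequality,

$$|P(\cos2\theta)-f(x)|\le\tfrac{s^2}{2}\sin^2\theta\,\|f\|_\infty.$$

The measure $\omega(\langle x,y\rangle)d\mu(y)$ is invariant under $y\mapsto2\langle x,y\rangle x-y$. Integrating, we get $\|\Phi f-f\|_\infty\le\eta\|f\|_\infty$. Thus $\Phi$ is invertible on $V$, and $\|\Phi^{-1}\|\le1/(1-\eta)$.

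Now let $f$ be as in the statement, and put $c:=(\max f+\min f)/2$. Then $\|f-c\|_\infty\le c(\sigma-1)/(\sigma+1)$. Since $\eta<1/\sigma\le2/(\sigma+1)$,

$$\Phi^{-1}f=c+\Phi^{-1}(f-c)\ge c\Big(1-\frac{\sigma-1}{(\sigma+1)(1-\eta)}\Big)\ge0.\qquad\square$$

**Theorem 3.3.** *Let $t\ge2$ be even, let $\sigma\ge1$, and let $K$ be a $\sigma$-conditioned tensor form of degree $s$. Then $\|x\|^{D-s}K(x)$ is s.o.p. for every multiple $D$ of $t$ with*

$$D\ge10\,s\sqrt{m(m+t)\sigma}.$$

*In particular, one may take $\sigma=\sigma(K)$ if $K(S)\subset\operatorname{int}\mathscr P^*$.*

*Proof.* Let $\kappa$ be the least multiple of $t/2$ with $\kappa\ge4m$. Then $\kappa\le4(m+t)$. We also have $2\kappa\le D$. Indeed, $2\kappa=t$ if $t\ge8m$, and otherwise $2\kappa<16m<D$.

Put $l:=\lfloor D/(2\kappa)\rfloor+1\ge2$, and let $\omega$ be the normalized multiple of $g_l^\kappa$. Since $\lambda_l\ge l^2/4>D^2/(16\kappa^2)$, Lemma 3.1 gives

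$$\eta\le\frac{1.3\,s^2m}{\kappa\lambda_l}\le\frac{20.8\,s^2m\kappa}{D^2}\le\frac{83.2\,s^2m(m+t)}{D^2}<\frac1\sigma.$$

Define $\widetilde K:=\Phi^{-1}K$ entrywise. For each $T\in\mathscr P$, Lemma 3.2 applies to $f=\langle K,T\rangle$ and gives $\langle\widetilde K(y),T\rangle\ge0$. Hence $\widetilde K(y)\in\mathscr P^*$ for all $y\in S$.

The integer $D_0:=2\kappa(l-1)$ is a multiple of $t$, and $D_0\le D$. We have $\omega=q^t$, where $q$ is a constant multiple of $U_{l-1}^{2\kappa/t}$. The polynomial $q$ has degree $D_0/t$ and the parity of $D_0/t$. So $q(\langle x,y\rangle)$ agrees, for $x\in S$, with a form $q_y(x)$ of degree $D_0/t$ that depends continuously on $y$. The identity $K=\Phi\widetilde K$ becomes

$$\|x\|^{D-s}K(x)=\|x\|^{D-D_0}\int q_y(x)^t\,\widetilde K(y)\,d\mu(y),$$

because both sides are tensor forms of degree $D$ that agree on $S$.

Writing $\widetilde K(y)=\sum_iv_i^t$, we see that the integrand equals $\sum_i(q_y(x)v_i)^t$. Parts (ii) and (iii) of Lemma 2.2 now show that the right side is s.o.p. □

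The theorem also gives a quadratic rate for tensor forms that touch the boundary of $\mathscr P^*$.

**Corollary 3.4.** *Let $K$ be a tensor form of degree $s$, and let $W\in\mathscr S_{t,n}$. Suppose that $K(x)$ and $W-K(x)$ lie in $\mathscr P^*$ for all $x\in S$. If $t\mid D$ and $\varepsilon:=200s^2m(m+t)/D^2\le1$, then $\|x\|^{D-s}(K(x)+\varepsilon\|x\|^sW)$ is s.o.p.*

*Proof.* The tensor form $K+\varepsilon\|x\|^sW$ is $(1+1/\varepsilon)$-conditioned, and $1+1/\varepsilon\le2/\varepsilon$. □

## 4. Optimality of the Degree Bound

In this section, $t\ge4$.

### 4.1. Polytopes and faces of the dual cone

The next theorem says that the cone over any polytope is a linear retract of a polyhedral face of $\mathscr P^*$, once $n$ is large enough.

**Theorem 4.1.** *Let $y_1,\dots,y_J$, with $J\ge2$, span $\mathbb R^k$. Suppose that $\tau(y_j)=1$ for all $j$, for some linear functional $\tau$. Put $Q:=\operatorname{conv}\{y_1,\dots,y_J\}$. Then there exist $n$, a finite set $Z\subset\mathbb R^n$ of vectors with first coordinate $1$, a form $\Psi\in\mathscr P$, and linear maps $\mathsf A:\mathbb R^k\to\mathscr S_{t,n}$ and $\mathsf B:\mathscr S_{t,n}\to\mathbb R^k$ such that*

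(i) *the real zeros of $\Psi$ are exactly the multiples of the points of $Z$;*

(ii) *$\mathsf B(z^t)\in Q$ for all $z\in Z$;*

(iii) *$\mathsf A(Q)\subset\mathscr P^*$, and $\langle\Psi,\mathsf Ay\rangle=0$ and $\mathsf B\mathsf Ay=y$ for all $y\in\mathbb R^k$.*

*Proof.* Let $Y$ be the $J\times k$ matrix with rows $y_1,\dots,y_J$. Take $n:=1+(t+1)J^2+Jk$, and write the points of $\mathbb R^n$ as

$$z=(z_0,X_1,\dots,X_{t+1},U),\qquad z_0\in\mathbb R,\quad X_c\in\mathbb R^{J\times J},\quad U\in\mathbb R^{J\times k}.$$

Let $Z$ consist of the points

$$z(\Pi):=(1,\Pi_1,\dots,\Pi_{t+1},\Pi_t\Pi_{t+1}Y),$$

where $\Pi=(\Pi_1,\dots,\Pi_{t+1})$ runs over all tuples of $J\times J$ permutation matrices.

*Construction of $\Psi$.* Consider the following homogeneous quadratic equations, for all $c,i,j$:

$$(X_c)_{ij}\big((X_c)_{ij}-z_0\big)=0,\qquad z_0\Big(\sum_{j'}(X_c)_{ij'}-z_0\Big)=0,\qquad z_0\Big(\sum_{i'}(X_c)_{i'j}-z_0\Big)=0,$$

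$$z_0U-X_tX_{t+1}Y=0,\qquad\|U\|_F^2-z_0^2\|Y\|_F^2=0,$$

where $\|\cdot\|_F$ is the Frobenius norm. A real solution with $z_0=0$ is zero. The real solutions with $z_0=1$ are exactly the points of $Z$. Let $\Psi(z)$ be $\|z\|^{t-4}$ times the sum of the squares of all these quadratic forms. Then (i) holds.

*Construction of $\mathsf B$.* The first row of $X_1\cdots X_{t-1}U$ is a vector of forms of degree $t$ in $z$. It therefore equals $\mathsf B(z^t)$ for a linear map $\mathsf B$. Let $j(\Pi)$ be the position of the $1$ in the first row of $\Pi_1\cdots\Pi_{t+1}$. Then $\mathsf B(z(\Pi)^t)=y_{j(\Pi)}$, which gives (ii).

*Construction of $\mathsf A$.* Let $\mathbb E_j$ denote expectation for the uniform distribution on $\{\Pi:j(\Pi)=j\}$, and put $M_j:=\mathbb E_j\,z(\Pi)^t$. Then

$$M_j\in\mathscr P^*,\qquad\langle\Psi,M_j\rangle=0,\qquad\mathsf BM_j=y_j. \tag{4.1}$$

Under this distribution, any $t$ of the $t+1$ matrices are independent and uniform. Indeed, every choice of them has exactly $(J-1)!$ completions.

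We claim that every entry of $M_j$ is an affine function of $y_j$ whose coefficients do not depend on $j$. Such an entry is the expectation of a monomial of degree $t$ in $z$. There are three cases.

(a) The monomial contains no entry of $X_c$, for some $c\le t-1$. Then it is a function of the $t$ matrices other than $\Pi_c$, so its expectation does not depend on $j$.

(b) The monomial is the product of one entry of each of $X_1,\dots,X_{t-1}$ and one more coordinate, which is not an entry of $U$. Again it involves at most $t$ of the matrices, and its expectation does not depend on $j$.

(c) The monomial is the product of one entry of each of $X_1,\dots,X_{t-1}$ and an entry in row $i$ of $U$. Condition on $\Pi_1,\dots,\Pi_{t-1}$, whose joint law does not depend on $j$. Let $i_0$ be the position of the $1$ in the first row of their product. Then $\Pi_t\Pi_{t+1}$ is uniform among the permutation matrices with a $1$ in position $(i_0,j)$. Hence the conditional expectation of row $i$ of $U$ is

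$$y_j\quad\text{if }i=i_0,\qquad\qquad\frac{y_1+\dots+y_J-y_j}{J-1}\quad\text{if }i\ne i_0.$$

Both expressions are affine in $y_j$, with coefficients that do not depend on $j$. This proves the claim.

Since $\tau(y_j)=1$, the claim provides a linear map $\mathsf A$ with $\mathsf Ay_j=M_j$ for all $j$. The $y_j$ span $\mathbb R^k$, so (iii) follows from (4.1). □

### 4.2. Reduction to a single identity

Let $C:=\operatorname{conv}\{a^s:a\in S\}\subset\mathscr S_{s,m}$ and $\tau:=\langle E_s,\cdot\rangle$. The set $C$ spans $\mathscr S_{s,m}$ and lies in the hyperplane $\tau=1$. For $\sigma>1$, define

$$C_\sigma:=\operatorname{conv}\Big\{\frac{\sigma a^s-b^s}{\sigma-1}:a,b\in S\Big\}=C+\frac{C-C}{\sigma-1}.$$

Every tensor form of degree $s$ can be written as $K(x)=\mathsf A(x^s)$ with $\mathsf A$ linear. It is $\sigma$-conditioned exactly when $\mathsf A(C_\sigma)\subset\mathscr P^*$.

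For a scalar form $G$ of degree $D-s$, we consider identities

$$G(x)\,x^s=\sum_ip_i(x)^t\,y_i, \tag{4.2}$$

where the $p_i$ are scalar forms of degree $D/t$ and the $y_i\in\mathscr S_{s,m}$ are constant.

**Proposition 4.2.** *Let $1<\sigma'<\sigma$. There exist $n$ and a $\sigma$-conditioned tensor form $K_0$ of degree $s$ with the following property. If $G$ is a nonzero form and $GK_0$ is s.o.p., then $G$ satisfies an identity (4.2) with all $y_i\in C_{\sigma'}$.*

*Proof.* We have $C_{\sigma'}=C_\sigma+c\,(C-C)$ for some $c>0$, and $C-C$ is a neighborhood of $0$ in $\ker\tau$. Hence there is a polytope $Q$ with $C_\sigma\subset Q\subset C_{\sigma'}$. Apply Theorem 4.1 to its vertices, and put $K_0(x):=\mathsf A(x^s)$. This tensor form is $\sigma$-conditioned, and it is nonzero because $\mathsf A$ is injective.

Suppose that $GK_0=\sum_ih_i^t$. By Lemma 2.2, the $h_i$ are homogeneous of degree $D/t$. Pairing with $\Psi$ gives $\sum_i\Psi(h_i(x))=0$, so $\Psi(h_i(x))=0$ for all $i$ and $x$.

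For each $i$, the finitely many algebraic sets $\{x:h_i(x)\in\mathbb Rz\}$, $z\in Z$, therefore cover $\mathbb R^m$. One of them must be all of $\mathbb R^m$. Thus $h_i=p_iz_i$, where $z_i\in Z$ and $p_i$ is the first coordinate of $h_i$. Applying $\mathsf B$ gives (4.2) with $y_i=\mathsf B(z_i^t)\in Q$. □

In particular, the worst case over all dimensions $n$ is decided by one identity in which $n$ does not appear.

**Corollary 4.3.** *Let $\sigma>1$ and let $G$ be a nonzero form. Then $GK$ is s.o.p. for all $n$ and all $\sigma$-conditioned $K$ of degree $s$ if and only if $G$ satisfies an identity (4.2) with all $y_i\in C_\sigma$.*

*Proof.* If (4.2) holds, apply to it the linear map that defines $K$.

Conversely, Proposition 4.2 gives (4.2) with $y_i\in C_{\sigma'}$ for every $\sigma'\in(1,\sigma)$. By Carathéodory's theorem, the number of terms can be bounded independently of $\sigma'$. Applying $\tau$ gives $\sum_i\int p_i^td\mu=\int G\,d\mu$, so the $p_i$ are bounded. Let $\sigma'\uparrow\sigma$ and pass to a convergent subsequence. □

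### 4.3. The lower bound

The identity (4.2) forces some $p_i^t$ to concentrate near a pair of antipodal points. The next lemma limits such concentration.

**Lemma 4.4.** *Let $p$ be a nonzero form of degree $r\ge1$, let $D:=tr$, and let $\nu$ be the probability measure on $S$ proportional to $p^td\mu$. Let $a\in S$.*

(i) *We have $\int\langle x,a\rangle^2d\nu(x)\le(2D+2)/(m+D)$.*

(ii) *If $m\le5D$, then $\nu\{x:\alpha(x,a)\le\rho\}\le(\Lambda\rho)^d$ for all $\rho>0$, where $\Lambda:=22D/\sqrt{m(m+t)}$.*

*Proof.* Put $q:=p^{t/2}$, a form of degree $k:=D/2$.

(i) We may assume that $a$ is the first unit vector. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. The orthonormal Hermite polynomials satisfy $\xi_1H_j(\xi_1)=\sqrt{j+1}\,H_{j+1}(\xi_1)+\sqrt j\,H_{j-1}(\xi_1)$. Expanding $q$ in $H_0(\xi_1),\dots,H_k(\xi_1)$ gives

$$\mathbb E\,\xi_1^2q(\xi)^2\le(\sqrt{k+1}+\sqrt k)^2\,\mathbb E\,q(\xi)^2\le(2D+2)\,\mathbb E\,q(\xi)^2.$$

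By homogeneity, $\mathbb E\,\xi_1^2q^2/\mathbb E\,q^2=(m+D)\int x_1^2d\nu$, and (i) follows.

(ii) Suppose first that $t\le m$. The forms of degree $k$ make up a rotation invariant space of dimension $N=\binom{k+d}d$. The sum of the squares of an orthonormal basis of this space equals $N$ on $S$, so $q^2\le N\int q^2d\mu$ on $S$. By Lemma 2.3, the probability in question is at most $N\rho^d$. Since $m\ge4$, we have $d\ge3m/4$, and

$$N^{1/d}\le e\Big(1+\frac D{2d}\Big)\le\frac{17e}3\cdot\frac Dm\le\frac{17e\sqrt2}{3}\cdot\frac D{\sqrt{m(m+t)}}\le\Lambda.$$

Now suppose that $t>m$. Normalize $p$ so that $p(x_0)=\|p\|_\infty=1$ for some $x_0\in S$. By Bernstein's inequality on great circles, $p\ge1-r^2\theta^2/2$ at angular distance $\theta$ from $x_0$.

Put $\theta_1:=\sqrt{d/t}\,/r<1$ and $\rho_1:=\sin\theta_1\ge\theta_1/2$. On $\{x:\alpha(x,x_0)\le\rho_1\}$ we have

$$p^t\ge\big(1-d/(2t)\big)^t\ge2^{-d},$$

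because $p^t$ is even and $1-u/2\ge2^{-u}$ on $[0,1]$. Hence $\int p^td\mu\ge2^{-d}F(\rho_1)$. For $\rho\le\rho_1$, Lemma 2.3 gives

$$\nu\{x:\alpha(x,a)\le\rho\}\le2^dF(\rho)/F(\rho_1)\le(2\rho/\rho_1)^d.$$

The last bound is trivially valid for $\rho>\rho_1$ as well. Finally, $2/\rho_1\le4D/\sqrt{dt}\le8D/\sqrt{m(m+t)}\le\Lambda$. □

**Proposition 4.5.** *Let $\sigma'\ge9/5$. If a nonzero form $G$ of degree $D-s$ satisfies (4.2) with all $y_i\in C_{\sigma'}$, then $D\ge s\sqrt{m(m+t)\sigma'}/700$.*

*Proof.* After splitting and discarding terms, we may assume that $p_i\ne0$ and $y_i=(\sigma'a_i^s-b_i^s)/(\sigma'-1)$ with $a_i,b_i\in S$. Note that $D\ge t\ge4$. Applying $\tau$ to (4.2) shows that $G=\sum_ip_i^t$ on $S$.

Let $g$ be an even polynomial of degree at most $s$ with $g(1)=1$ and $g\ge0$ on $[-1,1]$. For each $x\in S$, there is a linear functional on $\mathscr S_{s,m}$ that sends $a^s$ to $g(\langle x,a\rangle)$ for all $a\in S$. Applying it to (4.2) at the point $x$, and dropping the terms with $b_i$, we get

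$$\sum_ip_i(x)^t\le\frac{\sigma'}{\sigma'-1}\sum_ip_i(x)^tg(\langle x,a_i\rangle).$$

Integrate over $S$, and let $\nu_i$ be the probability measure proportional to $p_i^td\mu$. Then there is an index $i$, depending on $g$, such that

$$\int g(\langle x,a_i\rangle)\,d\nu_i(x)\ge1-\frac1{\sigma'}. \tag{4.3}$$

First take $g(u)=u^2$. Lemma 4.4(i) gives $4/9\le(2D+2)/(m+D)$. Hence $m\le(7D+9)/2\le5D$, and Lemma 4.4(ii) applies.

Next take $g=g_l$ with $l=s/2+1$, so that $\lambda:=\lambda_l\ge s^2/12$. Put $\rho:=1/(4\Lambda)$. Then $\nu_i\{x:\alpha(x,a_i)>\rho\}\ge3/4$. By (4.3) and Lemma 2.4,

$$\frac1{\sigma'}\ge\int\big(1-g_l(\langle x,a_i\rangle)\big)d\nu_i(x)\ge\frac34\cdot\frac{\lambda\rho^2}{1+\lambda\rho^2}.$$

Thus $\lambda\rho^2(3\sigma'-4)\le4$. Since $3\sigma'-4\ge7\sigma'/9$ and $\lambda\rho^2\ge s^2/(192\Lambda^2)$, we obtain $\Lambda^2\ge7s^2\sigma'/6912$. The assertion follows from $22\sqrt{6912/7}<700$. □

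**Theorem 4.6.** *Let $m\ge2$, let $s\ge2$ and $t\ge4$ be even, and let $\sigma\ge2$. There exist $n$ and a tensor form $K$ of degree $s$, with $K(S)\subset\operatorname{int}\mathscr P^*$ and $\sigma(K)\le\sigma$, such that every nonzero polynomial $G$ for which $GK$ is s.o.p. satisfies*

$$\deg G+s\ge\max\Big\{t,\ \frac{s\sqrt{m(m+t)\sigma}}{750}\Big\}.$$

*Proof.* Let $K_0$ be given by Proposition 4.2 with $\sigma'=9\sigma/10$. By Proposition 4.5, if $G$ is a nonzero form and $GK_0$ is s.o.p., then

$$\deg G+s\ge\sqrt{0.9}\;\Omega/700>\Omega/750. \tag{4.4}$$

Fix $W\in\operatorname{int}\mathscr P^*$, and put $K_\delta:=K_0+\delta\|x\|^sW$ for $\delta>0$. This tensor form is $\sigma$-conditioned, and $K_\delta(S)\subset\operatorname{int}\mathscr P^*$. By Lemma 2.2(i), it suffices to consider homogeneous multipliers $G$, and for these $\deg G+s$ is a positive multiple of $t$.

Suppose that no $K_\delta$ has the required property. Then there are $\delta_j\to0$ and forms $G_j$ with $\|G_j\|_\infty=1$ and $\deg G_j+s<\Omega/750$ such that $G_jK_{\delta_j}$ is s.o.p. Along a subsequence, the $G_j$ have the same degree and converge to a nonzero form $G$. By Lemma 2.2(ii), $GK_0$ is s.o.p. This contradicts (4.4). □

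Theorems 3.3 and 4.6 together determine the optimal degree.

**Corollary 4.7.** *Let $t\ge4$ and $\sigma\ge2$. Let $D_*$ be the least $D$ such that, for all $n$ and all $K$ of degree $s$ with $K(S)\subset\operatorname{int}\mathscr P^*$ and $\sigma(K)\le\sigma$, the tensor form $\|x\|^{D-s}K$ is s.o.p. Then*

$$\max\{t,\Omega/750\}\le D_*\le t+10\,\Omega.$$

*The same bounds hold if $\|x\|^{D-s}$ may be replaced by any nonzero polynomial of degree at most $D-s$, chosen separately for each $K$.*

### 4.4. Tensors of prescribed dimension

The dimension $n$ in Theorem 4.6 is very large. For the multiplier $\|x\|^{D-s}$, the dependence on $s$, $t$ and $\sigma$ is already forced in every dimension.

**Theorem 4.8.** *Let $m\ge2$ and $n\ge1$, let $s\ge2$ and $t\ge4$ be even, and let $\sigma>1$. There is a tensor form $K$ of degree $s$, with $K(S)\subset\operatorname{int}\mathscr P^*$ and $\sigma(K)=\sigma$, such that (1.1) implies*

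$$D\ge s\sqrt{t(\sigma-1)}\,/\,64.$$

*Proof.* Put $k:=s/2$ and $\varepsilon:=1/(\sigma-1)$. Fix $W\in\operatorname{int}\mathscr P^*$, and let

$$K(x):=\Big(\varepsilon\|x\|^s+\big(\operatorname{Im}(x_1+\mathrm ix_2)^k\big)^2\Big)W.$$

The scalar factor has range $[\varepsilon,1+\varepsilon]$ on $S$, so $\sigma(K)=\sigma$.

Suppose that (1.1) holds, and let $r:=D/t$. Take the entry with indices $1,\dots,1$, note that $W_{1\dots1}>0$, and restrict to $x=(\cos\theta,\sin\theta,0,\dots,0)$. This gives

$$\varphi(\theta):=\varepsilon+\sin^2k\theta=\sum_ip_i(\theta)^t,$$

where the $p_i$ are trigonometric polynomials of degree at most $r$. The vector $H:=(p_i)_i$ satisfies $\|H\|_t=\varphi^{1/t}$.

By the Cauchy–Schwarz inequality, $\varphi'^2\le t^2\varphi\sum_ip_i^{t-2}p_i'^2$. Differentiating $\sum_ip_i^t$ twice and using Hölder's inequality, we get

$$\Big(1-\frac1t\Big)\frac{\varphi'^2}\varphi-\varphi''\le-t\sum_ip_i^{t-1}p_i''\le t\,\varphi^{1-1/t}\|H''\|_t. \tag{4.5}$$

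Choose $\theta_0$ with $\sin^2k\theta_0=u:=5\varepsilon/(1+5\varepsilon)$. Then $\varphi(\theta_0)\le6\varepsilon$. Since $t\ge4$, the left side of (4.5) at $\theta_0$ is at least

$$\frac{3k^2u(1-u)}{\varepsilon+u}-2k^2(1-2u)=\frac{k^2}{1+5\varepsilon}\Big(\frac{15}{6+5\varepsilon}-2+10\varepsilon\Big)\ge\frac{k^2}2. \tag{4.6}$$

In the last step we used $15/(6+5\varepsilon)\ge5/2-25\varepsilon/12$.

We now bound $\|H''(\theta_0)\|_t$. Let $\Theta$ and $\Theta'$ be independent random variables that take each of the values $\pm\theta_j$ in (2.2) with probability

$$\frac1{4r^2\sin^2(\theta_j/2)}\le\frac1{(2j-1)^2}.$$

Then

$$\mathbb E|\Theta|^{1/2}\le2\sqrt{\frac\pi{2r}}\sum_{j\ge1}(2j-1)^{-3/2}\le\frac{4.3}{\sqrt r}.$$

Moreover, $\varphi(\theta_0+\theta)^{1/2}\le\sqrt\varepsilon+\sqrt u+k|\theta|\le4\sqrt\varepsilon+k|\theta|$, and hence

$$\varphi(\theta_0+\theta)^{1/4}\le\varepsilon^{1/4}\Big(2+\big(k|\theta|/\sqrt\varepsilon\big)^{1/2}\Big).$$

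Put $\gamma:=k/(r\sqrt\varepsilon)$. Apply (2.2) twice, then the triangle inequality, and then Jensen's inequality with the exponent $4/t\le1$. This gives

$$\|H''(\theta_0)\|_t\le r^2\,\mathbb E\,\varphi(\theta_0+\Theta+\Theta')^{1/t}\le r^2\varepsilon^{1/t}\big(2+8.6\sqrt\gamma\big)^{4/t}.$$

Combining this with (4.5) and (4.6), we obtain

$$\gamma^2\le12\,t\,\big(2+8.6\sqrt\gamma\big)^{4/t}.$$

Let $\zeta:=\gamma/\sqrt t=s\sqrt{t(\sigma-1)}/(2D)$. If $\zeta\ge1$, then $\gamma\ge1$ and

$$\zeta^2\le12\cdot10.6\cdot t^{1/t}\zeta^{2/t}\le180\,\zeta^{1/2}.$$

So $\zeta\le32$ in all cases, which is the assertion. □

Since $m+t\le mt$, Theorems 3.3 and 4.8 have the following consequence. For fixed $m$, any $n$, $t\ge4$ and $\sigma\ge2$, the worst-case degree in (1.1) has the exact order $t+s\sqrt{t\sigma}$.

## 5. Conclusions

For even $t\ge4$ and $\sigma\ge2$, the optimal dimension-independent degree in the sums-of-powers Positivstellensatz of [7] has order $t+s\sqrt{m(m+t)\sigma}$. No other choice of multiplier lowers this order.

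Two questions are not settled here. First, for a prescribed $n$, and in particular for scalar forms, our upper and lower bounds differ by a factor of order at most $m$. It would be useful to know how large $n$ must be for the full dependence on $m$ to appear. Second, our lower bounds do not cover $t=2$. The cone of positive semidefinite matrices has no polyhedral faces of dimension greater than one, so Theorem 4.1 has no counterpart there.
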